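\documentclass[preprint]{elsarticle}
\RequirePackage{amsthm,amsmath,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\BQ}{\mathrm{BESQ}}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\begin{frontmatter}
\title{Maximum likelihood estimator of a vector drift parameter in the homogeneous diffusion model always obeys the upper law of the iterated logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a scalar homogeneous diffusion whose drift is affine in a vector parameter, assuming only local integrability of the coefficients. Every linear functional of the maximum likelihood estimator satisfies a time-uniform Gaussian inequality whose constants do not depend on the model. Consequently, at every parameter value, it obeys the upper law of the iterated logarithm with constant $1$ as soon as its standard error tends to zero. The constant is attained for almost all parameter values. No relation between the eigenvalues of the information matrix is needed, and the estimator is strongly consistent whenever some estimator is.
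\end{abstract}

\begin{keyword}
Homogeneous diffusion\sep vector drift parameter\sep strong consistency\sep law of the iterated logarithm\sep maximal inequality
\MSC[2020] 62F12 \sep 62M05 \sep 60F15 \sep 60J55 \sep 60J60
\end{keyword}
\end{frontmatter}

\section{Introduction}

Mishura \cite{mish} proved that the maximum likelihood estimator of a scalar parameter $\theta$ in the model $dX=\theta a(X)dt+b(X)dW$ is strongly consistent under local integrability of the coefficients alone. She showed, using \cite{miur}, that the observed information diverges, and then applied the strong law for scalar martingales.

For a vector parameter the second step fails. The error equals $I_t^{-1}M_t$, where $M$ is a local martingale with bracket $I$, and $\lambda_{\min}(I_t)\to\infty$ does not in general force it to zero. This condition suffices when $I$ is nonrandom \cite{lrw,ds}. For random designs Lai and Wei \cite{lw} require $\log\lambda_{\max}=o(\lambda_{\min})$ and show that this cannot be weakened in general; restrictions of the same kind appear in continuous time \cite{meln}. The recent laws of the iterated logarithm for vector martingales \cite{wwr,janz} also depend on the spread of the eigenvalues: in \cite[Corollary 4.4]{janz} the term $\log\det(I/\lambda_{\min})$ is added to $2\log\log\lambda_{\min}$. The Bayesian argument of Sternby \cite{stern} avoids such restrictions, but leaves out an unspecified null set of parameters. For diffusions, vector parameters have been treated in ergodic models \cite{kut} and in particular nonergodic families, see, e.g., \cite{hz,lp}.

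We show that in a scalar homogeneous diffusion the spread of the eigenvalues plays no role. For \emph{every} $\theta\in\R^p$ and every $\ell\neq0$, almost surely on the event where $v_t=\ell^\top I_t^{-1}\ell$ tends to zero,
\[
\limsup\frac{|\ell^\top(\hat\theta_t-\theta)|}{\sqrt{2v_t\log\log(1/v_t)}}\le1 ,
\]
with equality for almost every $\theta$. The process may be ergodic, null recurrent, transient or explosive. An integral test decides whether $v_t\to0$, and when the test fails no estimator is strongly consistent. The main theorem of \cite{mish} is the consistency assertion for $p=1$.

Section 2 introduces the model and lists the classical facts that we use. Section 3 bounds the likelihood ratio statistic at inverse local times. In Section 4 we pass from these special times to a maximal inequality over all times. The main result, Theorem \ref{main}, is proved in Section 5. Section 6 gives examples, one of which shows that homogeneity cannot be dropped.

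\section{Preliminaries}

Let $-\infty\le e_-<x_0<e_+\le\infty$, and consider on $(e_-,e_+)$ the equation
\begin{equation}\label{sde}
X_t=x_0+\int_0^t\big(a_0(X_s)+\theta^\top a(X_s)\big)ds+\int_0^tb(X_s)dW_s,\qquad\theta\in\R^p.
\end{equation}
The functions $a_0$, $b$ and $a=(a_1,\dots,a_p)^\top$ are known and measurable, $b$ does not vanish, and $a_1,\dots,a_p$ are linearly independent modulo null sets. Put $c=a/b^2$. We assume throughout that
\[
(A)\qquad 1/b^2,\quad a_0/b^2\quad\text{and}\quad|c|^2\quad\text{are locally integrable on }(e_-,e_+).
\]
For $p=1$, $a_0=0$ this is implied by condition $(A)$ of \cite{mish}. By the Engelbert--Schmidt theorem \cite[Section 5.5]{ks}, equation \eqref{sde} has a weak solution with a unique law $P_\theta$ up to the exit time $\zeta\le\infty$ from $(e_-,e_+)$. For $t<\zeta$ denote
\begin{gather*}
M_t=\int_0^t(cb)(X_s)dW_s,\qquad I_t=\int_0^t(cc^\top b^2)(X_s)ds,\\
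U_t=\int_0^tc(X_s)\big(dX_s-a_0(X_s)ds\big)=I_t\theta+M_t .
\end{gather*}
We write $A[h]=h^\top Ah$, and $A^+$ is the pseudoinverse of $A$. Let $\zeta_n\uparrow\zeta$ be the exit times from compact intervals that exhaust $(e_-,e_+)$. The laws of the path stopped at $\zeta_n$ are equivalent, and
\begin{equation}\label{lik}
\frac{dP_{\theta+h}}{dP_\theta}\Big|_{\F_{\zeta_n}}=\exp\Big\{h^\top M_{\zeta_n}-\frac12I_{\zeta_n}[h]\Big\}.
\end{equation}
Thus a maximum likelihood estimator is any solution of $I_t\hat\theta_t=U_t$.

For a matrix $A\ge0$, a vector $m$ and a fixed vector $\ell\ne0$ put
\[
\chi(m,A)=\sup_h\big(2h^\top m-A[h]\big),\qquad S(A)=\min\{A[u]:\ell^\top u=1\}.
\]
If $A>0$, then $\chi(m,A)=m^\top A^{-1}m$ and $S(A)=1/\ell^\top A^{-1}\ell$. The function $\chi$ is lower semicontinuous and subadditive in the pair $(m,A)$, and $(h^\top m)^2\le A[h]\chi(m,A)$ when $\chi(m,A)$ is finite. We have $A\ge S(A)\ell\ell^\top$. A vector $u$ with $\ell^\top u=1$ is a minimizer if and only if $Au$ is a multiple of $\ell$, and then $Au=S(A)\ell$.

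The method of mixtures \cite{dkl} gives, for nonrandom $A>0$,
\begin{equation}\label{mix}
P\Big(\exists t:\ \chi(M_t,A+I_t)>x+\log\frac{\det(A+I_t)}{\det A}\Big)\le e^{-x/2}.
\end{equation}
Take $A=\Id/n$ and $x=\sqrt n$. By the Borel--Cantelli lemma, a.s. for all $t$ we have $\chi(M_t,\Id/n+I_t)=o(n)$, so $M_t$ lies in the range of $I_t$. Hence $\hat\theta_t$ exists. Moreover, if $S(I_t)>0$, then
\begin{equation}\label{err}
S(I_t)=1/\ell^\top I_t^+\ell,\qquad\ell^\top(\hat\theta_t-\theta)=\ell^\top I_t^+M_t .
\end{equation}

Introduce the scale function
\[
\varphi(x)=\exp\Big\{-2\int_{x_0}^x\frac{a_0+\theta^\top a}{b^2}(y)dy\Big\},\qquad\Phi(x)=\int_{x_0}^x\varphi(y)dy .
\]
The process $\Phi(X)$ is a continuous time change of a Wiener process $B$ run until it leaves $(\Phi(e_-),\Phi(e_+))$. In the new time
\begin{equation}\label{bm}
M_t=\int_0^tf(B_s)dB_s,\qquad I_t=\int_0^tff^\top(B_s)ds,
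\end{equation}
where $f=(c/\varphi)\circ\Phi^{-1}$ is locally square integrable.

Let $L^y_t$ be the local time of $B$, and let $\tau(y,l)=\inf\{t:L_t^y>l\}$ for $l\ge0$. For an interval $\Delta=(y_1,y_2)$ let $T_\Delta$ be the exit time. Put $\Gamma_\Delta(y)=2(y-y_1)(y_2-y)/(y_2-y_1)$ on $\Delta$ and $\Gamma_\Delta=0$ elsewhere, passing to the limit if one endpoint is infinite. By $\BQ^d_l$ we mean a squared Bessel process of dimension $d$ started at $l$. A \emph{crossing} of $\Delta$ is a three-dimensional Bessel process issued from one endpoint and stopped at the other. The following facts are classical, see \cite[Chapters VI, VII, XI, XII]{ry}.

\begin{itemize}
\item[](F1) Given the exit point and given that $y$ is visited, $L^y_{T_\Delta}$ is exponential with mean $\Gamma_\Delta(y)$. The local time at $y$ of a crossing of $\Delta$ has the same law.

\item[](F2) (Williams \cite{will}.) Run $B$ until it hits $y_2>B_0$. Given that its minimum equals $y_1$, the path is a Wiener process conditioned to leave $(y_1,y_2)$ at $y_1$, followed by an independent crossing of $(y_1,y_2)$.

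\item[](F3) (Ray--Knight.) Let $B_0=x\le y$ and $\tau=\tau(y,l)$. The processes $(L_\tau^{y+s})_{s\ge0}$ and $(L_\tau^{y-s})_{s\ge0}$ are independent and Markov. The first is $\BQ^0_l$. The second is $\BQ^2_l$ for $s\le y-x$ and continues as $\BQ^0$.

\item[](F4) (Shiga--Watanabe; Pitman--Yor \cite{py}.) The sum of independent $\BQ^d_l$ and $\BQ^{d'}_{l'}$ is $\BQ^{d+d'}_{l+l'}$. The absorption time $R$ of $\BQ^0_l$ has density $\frac l{2R^2}e^{-l/2R}$. Given $R$, the path read backwards from $R$ is a $\BQ^4$ bridge from $0$ to $l$. The value of $\BQ^4_0$ at time $R$ has density $\frac l{4R^2}e^{-l/2R}$ in $l$.
\end{itemize}

\section{Likelihood ratio statistic at inverse local times}

In this section and the next, $B$ is a Wiener process on $\R$ with an arbitrary starting point, $f\in L^2_{loc}(\R;\R^p)$, and $M,I$ are given by \eqref{bm}. Denote $\chi_t=\chi(M_t,I_t)$. Constants $C$ may change from line to line and depend only on the parameters named in the statement. We first prove three lemmas. The first one is a matrix form of the argument behind Jeulin's lemma \cite{jeu}.

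\begin{lemma}\label{lev}
Let $g$ be $\R^p$-valued, let $\mu\ge0$ be nonrandom, and let $\bar G=\int gg^\top\mu\,ds$ be finite. If a measurable process $Y\ge0$ satisfies $P(Y_s<\varepsilon\mu_s)\le\delta$ for all $s$, then $\int gg^\top Yds\ge\frac\varepsilon2\bar G$ with probability at least $1-2p\delta$.
\end{lemma}

\begin{proof}
Put $H=\int gg^\top\mu1\{Y<\varepsilon\mu\}ds\le\bar G$. Then $E\tr(\bar G^+H)\le p\delta$. If $\tr(\bar G^+H)\le\frac12$, then $H\le\frac12\bar G$, and $\int gg^\top Yds\ge\varepsilon(\bar G-H)\ge\frac\varepsilon2\bar G$.
\end{proof}

\begin{lemma}\label{vol}
Let $Y$ be $\BQ^d_l$ with $d\in\{2,4\}$, and let $G=A+\int_0^Rgg^\top Yds$, where $A>0$, $R<\infty$ and $g\in L^2([0,R];\R^p)$ are nonrandom. Suppose that a random vector $m$ and a random variable $\Xi\ge0$ satisfy
\[
E\,\Xi\exp\{h^\top m-\tfrac12G[h]\}\le1\quad\text{for all }h\in\R^p.
\]
If $k$ is a positive integer and $0<\lambda<\gamma=1-1/k$, then
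\[
E\,\Xi^\gamma e^{\lambda\chi(m,G)/2}\le C(p,\lambda,k).
\]
\end{lemma}

\begin{proof}
With $\sigma=\frac\gamma2(\frac\gamma\lambda-1)>0$, Gaussian integration gives
\[
e^{\lambda\chi(m,G)/2}=C\int_{\R^p}\big(e^{h^\top m-G[h]/2}\big)^\gamma(\det G)^{1/2}e^{-\sigma G[h]}dh .
\]
By H\"older's inequality and a dilation of $h$, it is enough to show that
\begin{equation}\label{volume}
\int_{\R^p}\big(E(\det G)^{k/2}e^{-G[h]}\big)^{1/k}dh\le C .
\end{equation}
By (F4), $Y$ is distributed as a sum of $k$ independent $\BQ^{d/k}_{l/k}$ processes $Y^j$. Accordingly $G=\sum G_j$, where $G_j=A/k+\int gg^\top Y^jds$.

Fix $h$, and let $\tilde P$ have density proportional to $e^{-G[h]}$. Under $\tilde P$ the $Y^j$ are still independent and identically distributed. Also, $Y$ is in law the squared norm of a $d$-dimensional Wiener process, whose coordinates under such a change of measure remain independent and Gaussian with a common covariance. Therefore, with $\mu_s=\tilde EY_s$, we have $\tilde EY_s^n\le C_n\mu_s^n$ for all $n$. For some $\alpha,\beta\ge0$ with $d\alpha/2+\beta=\mu_s$ we also have
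\[
\big(\tilde Ee^{-tY^1_s}\big)^k=(1+\alpha t)^{-d/2}e^{-\beta t/(1+\alpha t)}\le(1+2\mu_st/d)^{-d/2}.
\]
It follows that $\tilde P(Y_s^1<\varepsilon\mu_s)\le e(2\varepsilon)^{d/2k}$.

Put $\bar G=\tilde EG$. By Lemma \ref{lev}, $G_1\ge\bar G/C$ with $\tilde P$-probability at least $\frac12$. On the other hand, $\det(\bar G^{-1}G)\le(\tr\bar G^{-1}G)^p$, and each $\tilde P$-moment of this trace is bounded by Minkowski's inequality. Hence
\[
\big(\tilde E(\det G)^{k/2}\big)^{1/k}\le C(\det\bar G)^{1/2}\le C\tilde E(\det G_1)^{1/2}.
\]
Multiply by $(Ee^{-G[h]})^{1/k}=Ee^{-G_1[h]}$. We see that the integrand in \eqref{volume} is at most $CE(\det G_1)^{1/2}e^{-G_1[h]}$, whose integral over $h$ equals $C\pi^{p/2}$.
\end{proof}

The next lemma is nonrandom. It says that, seen from a typical point $R$, all functions of a finite-dimensional space are concentrated on few scales.

\begin{lemma}\label{scales}
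Let $g\in L^1_{loc}([0,\infty);\R^p)$ and $\eta,\gamma\in(0,1)$. For a norm $\|\cdot\|$ on $\R^p$ put $\|h\|_R=\|h\|+\int_0^R|h^\top g|ds$. There are measurable functions of $R>0$,
\[
R\ge\beta_1\ge\alpha_1\ge\dots\ge\beta_p\ge\alpha_p>0,
\]
such that, with $\mathcal D_R=\bigcup_i[\alpha_i,\beta_i]$ and $w(R)=\prod_i\beta_i/\alpha_i$, for all $h,R,T$
\[
\int_{[0,R]\setminus\mathcal D_R}|h^\top g(R-s)|ds\le\eta\|h\|_R,\qquad\int_0^Tw(R)^\gamma dR\le C(p,\eta,\gamma)T .
\]
\end{lemma}

\begin{proof}
Fix an integer $n\ge2$. We prove the statement with $2p/n$ in place of $\eta$ by induction on $p$; for $p=0$ it is trivial. It suffices to construct the functions on $(0,T]$ and to check the second inequality for this one $T$. Indeed, we can then use the construction with $T=2^i$ on $(2^{i-1},2^i]$, $i\in\mathbb Z$.

Let $y_{-1}=y_0=0$. Let $y_{j+1}$ be the first $y\le T$ such that $\|h\|_y\ge n\|h\|_{y_j}$ for all $h$, or $T$ if there is none. The point $T$ is reached in finitely many steps. By continuity and compactness, for each $j$ there is $u$ with $\|u\|_{y_j}=1$ and $\|u\|_{y_{j+1}}\le n$. Cut $(y_j,y_{j+1}]$ into at most $n^2$ intervals $(x,x']$ with $\int_x^{x'}|u^\top g|\le1/n$. By the Hahn--Banach theorem there is a linear functional $\xi$ with $\xi(u)=1$ and $|\xi(h)|\le\|h\|_{y_j}$.

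For $R\in(x,x']$ put $\beta_1=R-y_{j-1}$ and $\alpha_1=R-x$. For the other functions take the values at $R-x$ of those given by the induction hypothesis for $g(x+\cdot)$ on the space $\ker\xi$ with the norm $\frac14\|\cdot\|_{y_j}$. Let $w'$ be their weight.

The points $s>\beta_1$ are absent if $j=0$, and otherwise contribute at most $\|h\|_{y_{j-1}}\le\|h\|_R/n$. On $s<\alpha_1$, replacing $h$ by $h'=h-\xi(h)u$ changes the integral by at most $\|h\|_{y_j}/n$. Moreover,
\[
\tfrac14\|h'\|_{y_j}+\int_x^R|h'^\top g|\le\Big(\frac12+\frac1n\Big)\|h\|_{y_j}+\int_x^R|h^\top g|\le\|h\|_R .
\]
The total is thus at most $(2+2(p-1))\|h\|_R/n$, which is the first inequality. Next, summing the induction hypothesis over dyadic ranges of $r$, we get
\[
\int_x^{x'}w^\gamma dR\le(y_{j+1}-y_{j-1})^\gamma\int_0^{x'-x}r^{-\gamma}w'(r)^\gamma dr\le C(y_{j+1}-y_{j-1}).
\]
The sum over all the intervals is at most $2n^2CT$.
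\end{proof}

\begin{theorem}\label{chi}
For all $\lambda\in(0,1)$, $y\in\R$ and $l\ge0$ we have $Ee^{\lambda\chi_{\tau(y,l)}/2}\le C(p,\lambda)$.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction.} By lower semicontinuity and Fatou's lemma we may assume that $f$ is a step function with compact support. By symmetry let $x=B_0\le y$. For $\tau=\tau(y,l)$, Tanaka's formula and the occupation formula give
\[
M_\tau=\int_x^yf(z)dz+\frac12\int f(z)d_zL_\tau^z,\qquad I_\tau=\int ff^\top(z)L_\tau^zdz .
\]
Split the integrals at $x$ and $y$. By (F3) and subadditivity, it suffices to bound $E\exp\{\frac\lambda2\chi(m,\int gg^\top Yds)\}$, uniformly in $l$ and in compactly supported step functions $g$, in two cases:
\[
Y\text{ is }\BQ^2_l,\ \ m=\tfrac12\textstyle\int g\,dY-\int g\,ds;\qquad Y\text{ is }\BQ^0_l,\ \ m=\tfrac12\int g\,dY .
\]
In the first case $m$ is the terminal value of a martingale with bracket $\int gg^\top Yds$. So we apply Lemma \ref{vol} with $\Xi=1$ and let $A\downarrow0$.

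In the second case denote the expectation by $\phi(l)$. By scaling we only need to bound $\phi(1)$. Additivity in (F4) gives $\phi(1)\le\phi(l)\phi(1-l)$, whence $\phi(1)\le(\int_0^1\phi(l)dl)^2$. By the time reversal in (F4),
\begin{equation}\label{rev}
\int_0^1\phi(l)dl=2\lim_{\delta\downarrow0}\int_0^\infty E\big[e^{\lambda\chi(m,G)/2};Y_R\le1\big]dR .
\end{equation}
Here, and for the rest of the proof, $Y$ is $\BQ^4_0$ and
\[
m=\frac12\int_0^Rg(R-s)dY_s,\qquad G=\delta^2\Id+\int_0^Rgg^\top(R-s)Y_sds .
\]

Put $\varkappa=\sqrt\lambda$ and $t_0=1/(8(2p+1))$. Choose $\gamma=1-1/k>\varkappa$ so that
\[
\sigma:=\varkappa\gamma+\tfrac32(1-\varkappa)>1 .
\]
Then choose $\eta\in(0,\frac12)$ with $\varkappa(1+4\eta)<\gamma$ and $4\eta\le(1-\varkappa)t_0$. Apply Lemma \ref{scales} with $\|h\|=\delta|h|$. Fix $R$, and put $\alpha_0=\beta_0=R$, $w=w(R)$, $g_h(s)=h^\top g(R-s)$ and $V_i=\exp\{-\eta Y_{\beta_i}/\beta_i\}$.

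\emph{Step 2: an exponential inequality.} Let
\[
\mathcal E_{s,t}=\exp\Big\{\frac12\int_s^tg_hdY-\frac12\int_s^tg_h^2Ydr\Big\}.
\]
We claim that, in the filtration of $Y$,
\begin{equation}\label{two}
E\Big[\frac{\mathcal E_{s,t}}{Y_t}\Big|\F_s\Big]\le\min\Big\{\frac1{Y_s},\ \frac{\exp\{2\int_s^t|g_h|\}}{2(t-s)}\Big\}.
\end{equation}
The first bound holds because, by It\^o's formula, $\mathcal E_{s,t}/Y_t$ is a local martingale in $t$. For the second, note that $\mathcal E_{s,t}\exp\{-2\int_s^tg_h\}$ is the Girsanov density that adds $2g_hY$ to the drift of $Y$. Under the new measure $Y_t\exp\{-2\int_s^tg_h\}$ is a $\BQ^4$ process taken at time $v=\int_s^t\exp\{-2\int_s^rg_h\}dr$. The mean of its reciprocal is at most $1/(2v)$.

For $1\le i\le p$ we deduce that
\[
V_i\,E\Big[\frac{\mathcal E_{\beta_i,\alpha_{i-1}}}{Y_{\alpha_{i-1}}}\Big|\F_{\beta_i}\Big]\le\frac{2\beta_i}{\eta\,\alpha_{i-1}}\cdot\frac{\exp\{2\int_{\beta_i}^{\alpha_{i-1}}|g_h|\}}{Y_{\beta_i}} .
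\]
Indeed, if $\alpha_{i-1}\le2\beta_i$ we use the first bound in \eqref{two}. Otherwise we use the second one and $V_i\le\beta_i/(\eta Y_{\beta_i})$.

Now start from $V_01\{Y_R\le1\}\le(1\wedge R)/(\eta Y_R)$ and condition successively at $\beta_1,\alpha_1,\dots,\beta_p,\alpha_p$. On each $[\alpha_i,\beta_i]$ use the first bound in \eqref{two}, and on $[0,\alpha_p]$ the second. This gives
\begin{equation}\label{can}
E\Big[\mathcal E_{0,R}\prod_{i=0}^pV_i;\ Y_R\le1\Big]\le\frac{Cw}{1\vee R}\exp\Big\{2\int_{[0,R]\setminus\mathcal D_R}|g_h|\Big\}.
\end{equation}
Let $\Theta=\int_{\mathcal D_R}ds/Y_s$. By Lemma \ref{scales} and the Cauchy--Schwarz inequality, on every path
\[
\int_{[0,R]\setminus\mathcal D_R}|g_h|\le2\eta\Big(\delta|h|+\int_{\mathcal D_R}|g_h|\Big)\le2\eta\sqrt{G[h](1+\Theta)}\le\eta\big(G[h]+1+\Theta\big).
\]
Put $\Lambda=2\Theta+\sum_{i=0}^pY_{\beta_i}/\beta_i$ and $\Xi=e^{-\eta\Lambda}1\{Y_R\le1\}$. Then \eqref{can} yields
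\[
E\,\Xi\exp\Big\{h^\top m-\frac{1+4\eta}2G[h]\Big\}\le\frac{Cw}{1\vee R}\quad\text{for all }h.
\]
Lemma \ref{vol}, applied to $m/\sqrt{1+4\eta}$ and to a constant multiple of $\Xi$, shows that
\begin{equation}\label{xi}
E\,\Xi^\gamma e^{\varkappa\chi(m,G)/2}\le C\Big(\frac w{1\vee R}\Big)^\gamma .
\end{equation}

\emph{Step 3: removal of $\Xi$.} For $t\ge\alpha>0$ the process $Y_t^{-1/2}\exp\{\frac12\int_\alpha^tds/Y_s\}$ is a local martingale. Hence
\[
E\exp\Big\{\frac14\int_\alpha^\beta\frac{ds}{Y_s}\Big\}\le\big(EY_\alpha^{-1/2}\,EY_\beta^{1/2}\big)^{1/2}=C(\beta/\alpha)^{1/4}.
\]
Each $Y_{\beta_i}/\beta_i$ is chi-square with four degrees of freedom. H\"older's inequality with $2p+1$ factors therefore gives $Ee^{t\Lambda}\le Cw^{2t}$ for $0\le t\le t_0$. Also, $P(Y_R\le1)\le(1\vee R)^{-2}$. Write
\[
e^{\lambda\chi(m,G)/2}1\{Y_R\le1\}=\big(\Xi^\gamma e^{\varkappa\chi(m,G)/2}\big)^\varkappa\cdot e^{\varkappa\gamma\eta\Lambda}\cdot1\{Y_R\le1\},
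\]
and apply H\"older's inequality with exponents $\frac1\varkappa$, $\frac4{1-\varkappa}$, $\frac4{3(1-\varkappa)}$. By \eqref{xi}, the integrand in \eqref{rev} is at most
\[
Cw^{\varkappa\gamma(1+2\eta)}(1\vee R)^{-\sigma}\le Cw(R)^\gamma(1\vee R)^{-\sigma}.
\]
Since $\sigma>1$, Lemma \ref{scales} bounds its integral independently of $g$ and $\delta$.
\end{proof}

\begin{corollary}\label{exit}
For every $\lambda\in(0,1)$, bounded interval $\Delta\ni B_0$ and measurable $\psi\ge0$,
\[
Ee^{\lambda\chi_{T_\Delta}/2}\le C,\qquad E\int_0^{T_\Delta}e^{\lambda\chi_t/2}\psi(B_t)dt\le C\int\psi\,\Gamma_\Delta\,dy,\qquad C=C(p,\lambda).
\]
\end{corollary}

\begin{proof}
Almost surely $T_\Delta=\tau(y,0)$ for one of the two endpoints $y$, which gives the first bound. By the occupation formula the second expectation equals
\[
\int\psi(y)\int_0^\infty E\big[e^{\lambda\chi_{\tau(y,l)}/2};L^y_{T_\Delta}>l\big]dl\,dy .
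\]
By H\"older's inequality, Theorem \ref{chi} for $\sqrt\lambda$, and (F1), the inner expectation is at most $C\exp\{-(1-\sqrt\lambda)l/\Gamma_\Delta(y)\}$.
\end{proof}

\section{Maximal inequality}

The supremum of $\chi_t$ over time admits no bound that is uniform in $f$. We show instead that $\chi_t$ takes a moderate value in every time interval on which the information about $\ell^\top\theta$ grows appreciably. As in \cite{lrw}, the argument is an induction on the number of regressors. For this purpose the information is computed from a second function $g\in L^2_{loc}(\R;\R^q)$, unrelated to $f$. Given a $q\times q$ matrix $A>0$ and $\ell\in\R^q\setminus\{0\}$, denote in this section
\[
G_t=A+\int_0^tgg^\top(B_s)ds,\qquad S_t=S(G_t).
\]
The process $S_t$ is continuous and nondecreasing.

\begin{lemma}\label{round}
Let $S(A)\le1$ and $K\ge2$. Suppose that the least eigenvalues of $\int_0^ygg^\top$ and $\int_{-y}^0gg^\top$ tend to infinity as $y\to\infty$. There are stopping times $0=T_0<T_1<\dots<T_\nu$, bounded intervals $\Delta_j$ and vectors $u_j$ with the following properties. The event $\{\nu\ge j\}$ and, on it, $\Delta_j$ and $u_j$ are determined at time $T_{j-1}$. The time $T_j$ is the next exit from $\Delta_j$. Furthermore,
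\begin{itemize}
\item[](a) $\ell^\top u_j=1$ and $\int(u_j^\top g)^2\Gamma_{\Delta_j}dy\le K$;
\item[](b) $\nu\le2\Pi+3$, where $\Pi$ is Poisson with mean $\log2$;
\item[](c) $E\max_{1\le j\le\nu}G_{T_j}[u_j]\le CK$ with an absolute constant $C$;
\item[](d) $P(S_{T_\nu}\le1)\le8q/K$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $A_\Delta=A+\int gg^\top\Gamma_\Delta dy$ and $F(\Delta)=S(A_\Delta)$. The function $F$ is continuous and nondecreasing in $\Delta$, and tends to infinity when an endpoint moves outward to infinity.

If $\Delta\subsetneq\Delta'$ and $F(\Delta')=K$, then $F(\Delta)<K$. Indeed, $\Gamma_{\Delta'}>\Gamma_\Delta$ on $\Delta'$. So equality would force the minimizer $u$ for $A_{\Delta'}$ to satisfy $u^\top g=0$ a.e. on $\Delta'$. Then $Au=A_{\Delta'}u=K\ell$ and $S(A)=K$, a contradiction.

Let $\Delta_1$ be centered at $B_0$, with $F(\Delta_1)=K$. At time $T_j$ the process is at an endpoint of its range $B([0,T_j])$. If this range is the closure of $\Delta_j$, put $\nu=j$. Otherwise $F<K$ on the range, and we obtain $\Delta_{j+1}$ from the range by moving the endpoint $B_{T_j}$ outward until $F=K$. Let $u_j$ be the minimizer for $A_{\Delta_j}$. Then (a) holds. We call the path on $[T_{j-1},T_j]$ the $j$th piece.

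(b) By an affine change of the space variable we may suppose that $\Delta_1=(-1,1)$ and $B_{T_1}=1$. A piece with an odd number $j$, $3\le j<\nu$, starts at the running minimum, sets a new minimum, and ends at the running maximum, which is at least $1$. The new minimum exceeds $-1$, because $F<K$ on the range. Thus each such piece completes an excursion below $1$ whose depth is a record and belongs to $(1,2)$. The It\^o measure of depths greater than $y$ is proportional to $1/y$, so the record depths form a Poisson process with intensity $dy/y$. This proves (b).

(c) Condition on the exit points and the ranges of all the pieces. This fixes $\nu$, $\Delta_j$ and $u_j$. By the strong Markov property each piece then has the law described in (F2), or its mirror image. For $i\le j$ the range of the $i$th piece lies in the closure of $\Delta_j$. By (F1), its mean local time is at most $2\Gamma_{\Delta_j}$. So the conditional mean of $G_{T_j}[u_j]$ is at most $2jK$. Sum over $j\le\nu$ and use (b).

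(d) Suppose that $\nu=j$ and, say, $B_{T_j}$ is the upper endpoint of $\Delta_j$. Then $j\ge2$, and the lower endpoint of $\Delta_j$ is the minimum of the $(j-1)$th piece. Condition on $\F_{T_{j-2}}$, on this minimum, and on the exit points of the last two pieces. This fixes $\Delta_j$. By (F2), the path from the minimum to time $T_{j-1}$ is a three-dimensional Bessel process. The last piece, conditioned to exit at the top, continues it. Together they form a crossing of $\Delta_j$, so by (F1) the conditional probability of $L^y_{T_j}<\varepsilon\Gamma_{\Delta_j}(y)$ is at most $\varepsilon$. Lemma \ref{lev} with $\varepsilon=4/K$ gives $G_{T_j}\ge\frac2KA_{\Delta_j}$, hence $S_{T_j}\ge2$, with conditional probability at least $1-8q/K$.
\end{proof}

For $\varepsilon\in(0,1)$ call a time interval $[s,t]$ \emph{admissible} if $S_t\le1$ and $S_t-S_s\ge\varepsilon$. With the convention $\sup\emptyset=0$, put
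\[
\Upsilon=\sup\Big\{\min_{s\le r\le t}\chi_r:\ [s,t]\text{ is admissible}\Big\}.
\]

\begin{lemma}\label{net}
For every $\lambda\in(0,1)$ we have $Ee^{\lambda\Upsilon/2}\le C(p,q,\lambda,\varepsilon)$.
\end{lemma}

\begin{proof}
We use induction on $q$; for $q=1$ the argument needs no hypothesis. We may assume that $S(A)\le1$. Changing $g$ outside $[-n,n]$ and using Fatou's lemma as $n\to\infty$, we may also assume that $g$ is as in Lemma \ref{round}. Apply that lemma with a number $K$ to be chosen. Put $Z_t=e^{\lambda\chi_t/2}$, $u(t)=u_j$ on $[T_{j-1},T_j)$, and
\[
D_t=\int_0^{t\wedge T_\nu}\big(u(s)^\top g(B_s)\big)^2ds .
\]

\emph{Step 1: a stopping time that usually exceeds all admissible intervals.} Subadditivity, the strong Markov property and Corollary \ref{exit} give $E[e^{\sqrt\lambda\chi_{T_j}/2};\nu\ge j]\le C^j$. By (b), $P(\nu\ge j)$ decreases faster than any exponential. H\"older's inequality therefore gives the first of the bounds
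\begin{equation}\label{mu}
E\sum_{j=0}^\nu Z_{T_j}\le C_1,\qquad E\int_0^{T_\nu}Z_tdD_t\le C_1K .
\end{equation}
The second follows from the first, (a), and Corollary \ref{exit} applied to each piece. The constant $C_1=C_1(p,\lambda)$ does not depend on $K$.

Let $\xi$ be uniform on $[0,K^2]$ and independent of $B$, and put
\[
\rho=T_\nu\wedge\inf\{t<T_\nu:G_t[u(t)]\ge\xi\}.
\]
Inside each piece $dG_t[u(t)]=dD_t$. So, given $B$, the law of $\rho$ off the points $T_j$ is dominated by $K^{-2}dD$. By \eqref{mu}, $EZ_\rho\le2C_1$. By (c) and (d), $P(S_\rho\le1)\le(C+8q)/K$. Use the first of these estimates with $\sqrt\lambda$ in place of $\lambda$, together with H\"older's inequality. It follows that we can fix $K=K(p,q,\lambda)$ such that
\begin{equation}\label{half}
E[Z_\rho;S_\rho\le1]\le\tfrac12 .
\end{equation}

\emph{Step 2: admissible intervals inside $[0,\rho]$.} Let $\Upsilon^\rho$ be the supremum over these intervals only. For $\tau<T_\nu$ let $m$ be the orthogonal projection of $G_\tau u(\tau)$ on $\ell^\perp$. Let $H_r$ be the restriction of the form $G_r$ to $\ell^\perp$, and put $v_r=m^\top H_r^{-1}m$. For $r\ge\tau$,
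\begin{equation}\label{red}
S'_r:=\min_{h\perp\ell}\big\{G_\tau[u(\tau)+h]+(G_r-G_\tau)[h]\big\}=G_\tau[u(\tau)]-v_r .
\end{equation}
If $m\ne0$, then $\varepsilon/(4v_r)$, $r\ge\tau$, is a process of the same type as $S$ in dimension $q-1$. Its initial matrix is $H_\tau$, and $2m/\sqrt\varepsilon$ takes the place of $\ell$. Let $\Upsilon_\tau$ be the corresponding variable $\Upsilon$ for the path $B_{\tau+\cdot}$, with $\varepsilon'=\varepsilon^2/(16K^4)$ in place of $\varepsilon$. Put $\Upsilon_\tau=0$ if $\tau=T_\nu$ or $m=0$; the latter always holds for $q=1$. By the induction hypothesis,
\begin{equation}\label{ind}
E\big[e^{\lambda\Upsilon_\tau/2}\big|\F_\tau\big]\le C
\end{equation}
for nonrandom $\tau$, on $\{\tau\le T_\nu\}$, and for $\tau=T_j$.

Let $\eta=\varepsilon^2/200$, and consider the random measure $\mu=\sum_{j=0}^\nu\delta_{T_j}+\eta^{-1}dD$. We claim that
\begin{equation}\label{dom}
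e^{\lambda\Upsilon^\rho/2}\le\int Z_\tau e^{\lambda\Upsilon_\tau/2}\mu(d\tau).
\end{equation}
The right side is at least $1$. Let $[s,t]\subset[0,\rho]$ be admissible. If $\mu([s,t])\ge1$, then $\min_{[s,t]}Z\le\int Zd\mu$.

Otherwise $[s,t]\subset(T_{j-1},T_j)$ for some $j$, and $D_t-D_s<\eta$. The set of $\tau\in[T_{j-1},s]$ with $D_s-D_\tau\le\eta$ has $\mu$-measure at least $1$. Take any $\tau$ in it. Since $\tau<\rho$, formula \eqref{red} gives $v_r\le G_\tau[u_j]\le K^2$. By the triangle inequality, for $r\in[\tau,t]$,
\[
\big|\sqrt{S_r}-\sqrt{S'_r}\big|\le\sqrt{(G_r-G_\tau)[u_j]}\le\sqrt{2\eta}=\varepsilon/10 .
\]
Hence $|S_r-S_r'|\le\varepsilon/4$, and $v_s-v_t\ge\varepsilon/2$. In particular $m\neq0$. Choose $t'\in[s,t]$ with $v_{t'}=v_s-\varepsilon/4$. On $[s,t']$ the process $\varepsilon/(4v_r)$ does not exceed $1$ and grows by at least $\varepsilon'$. By subadditivity, $\min_{[s,t]}\chi\le\chi_\tau+\Upsilon_\tau$. Integration over $\tau$ proves \eqref{dom}.

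Combining \eqref{dom}, \eqref{ind} and \eqref{mu}, we obtain $Ee^{\lambda\Upsilon^\rho/2}\le C_2(p,q,\lambda,\varepsilon)$.

\emph{Step 3: iteration.} Put $\rho_0=0$. As long as $S_{\rho_n}\le1$, repeat the construction from time $\rho_n$, with the matrix $G_{\rho_n}$ and a new variable $\xi$. This gives $\rho_{n+1}$ and a variable $\Upsilon^{(n)}$ corresponding to $\Upsilon^\rho$. Let $\Omega_n$ be the event that $\rho_n$ is defined and $S_{\rho_n}\le1$. By \eqref{half} and subadditivity, $E[Z_{\rho_n};\Omega_n]\le2^{-n}$. In particular, the procedure terminates a.s.

For every admissible interval there is $n$ such that $\Omega_n$ occurs and the interval either contains $\rho_n$ or lies in $[\rho_n,\rho_{n+1}]$. Therefore
\[
Ee^{\lambda\Upsilon/2}\le\sum_{n\ge0}E\big[Z_{\rho_n}e^{\lambda\Upsilon^{(n)}/2};\Omega_n\big]\le2C_2 .\qedhere
\]
\end{proof}

Now take $g=f$, so that $G_t=A+I_t$. Let $u_t=S_tG_t^{-1}\ell$ be the minimizer for $G_t$, and put $N_t=u_t^\top M_t$.

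\begin{theorem}\label{max}
For all $\lambda\in(0,1)$, $A>0$, $\ell\ne0$ and $s,z>0$,
\[
P\big(\exists t:\ S_t\le s,\ |N_t|>z\sqrt s\big)\le C(p,\lambda)e^{-\lambda z^2/2}.
\]
\end{theorem}

\begin{proof}
For $Q\ge1$ let $\Psi_Q(z)$ be the supremum, over all $B_0,f,A,\ell,s$, of
\[
P\big(\exists t:\ S_t\le s,\ \det G_t\le Q\det A,\ |N_t|>z\sqrt s\big).
\]
Replacing $\ell$ by $\sqrt s\,\ell$, we may take $s=1$. Since $N_t^2\le S_t\chi(M_t,G_t)$, inequality \eqref{mix} gives the rough bound
\begin{equation}\label{rough}
\Psi_Q(z)\le\sqrt Qe^{-z^2/2}.
\end{equation}

Choose $\varepsilon=1/n$ with $1-2\sqrt{3\varepsilon}\ge\lambda^{1/4}$, and put $y=(1-2\sqrt{3\varepsilon})z$. By Lemma \ref{net} for $\sqrt\lambda$, we have $P(\Upsilon>y^2)\le Ce^{-\lambda z^2/2}$. Define the stopping times
\[
\tau_j=\inf\{t:S_t\ge j\varepsilon,\ \chi_t\le y^2\},\qquad0\le j<n .
\]
Then $\tau_0=0$, and $\chi_{\tau_j}\le y^2$ on $\{\tau_j<\infty\}$ by lower semicontinuity.

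Suppose that $\Upsilon\le y^2$ and $S_t\le1$. Then some $\tau=\tau_j$ satisfies $\tau\le t$ and $S_t-S_\tau\le2\varepsilon$. Indeed, if $S_t\le S_0+2\varepsilon$ we take $j=0$. Otherwise we take $j$ with $S_t-2\varepsilon<j\varepsilon\le S_t-\varepsilon$; the interval from the first passage of $S$ at $j\varepsilon$ to $t$ is admissible. For this $\tau$,
\[
|u_t^\top M_\tau|\le\sqrt{I_\tau[u_t]\chi_\tau}\le y .
\]
So $|N_t|>z$ implies $|u_t^\top(M_t-M_\tau)|>2z\sqrt{3\varepsilon}$.

The last event is of the kind measured by $\Psi$. Put $A'=G_\tau-(1-\varepsilon)S_\tau\ell\ell^\top$, so that $\varepsilon G_\tau\le A'\le G_\tau$, and put $G_t'=A'+I_t-I_\tau$. The forms $G_t'$ and $G_t$ differ by a constant on $\{\ell^\top u=1\}$. Hence $u_t$ is also the minimizer for $G'_t$, and
\[
S(G_t')=S_t-(1-\varepsilon)S_\tau\le3\varepsilon,\qquad\frac{\det G'_t}{\det A'}\le n^p\frac{\det G_t}{\det A}.
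\]
The strong Markov property at the $n$ times $\tau_j$ now gives
\[
\Psi_Q(z)\le Ce^{-\lambda z^2/2}+n\Psi_{n^pQ}(2z).
\]
Iterate $k$ times. By \eqref{rough}, the remainder $n^k\Psi_{n^{kp}Q}(2^kz)$ tends to zero. Thus, for $z\ge1$,
\[
\Psi_Q(z)\le C\sum_{i\ge0}n^ie^{-\lambda4^iz^2/2}\le Ce^{-\lambda z^2/2},
\]
uniformly in $Q$. It remains to let $Q\to\infty$; the case $z<1$ is trivial.
\end{proof}

\section{Strong consistency and the law of the iterated logarithm}

We return to equation \eqref{sde}, and from now on $S_t=S(I_t)$. Denote by
\[
\K=\Big\{u\in\R^p:\lim_{t\uparrow\zeta}I_t[u]<\infty\Big\}
\]
the random subspace of directions with finite information.

If $\Phi(e_+)=-\Phi(e_-)=\infty$, then $X$ is recurrent. Otherwise $X_t$ tends, as $t\uparrow\zeta$, to an endpoint at which $\Phi$ is finite, and each such endpoint has positive probability. For such an endpoint put $\psi_\pm=|\Phi(e_\pm)-\Phi|/\varphi$ and
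\[
\K_\pm(\theta)=\Big\{u\in\R^p:\Big|\int_{x_0}^{e_\pm}\big(u^\top c(x)\big)^2\psi_\pm(x)dx\Big|<\infty\Big\}.
\]
If $\Phi(e_\pm)$ is infinite, put $\K_\pm(\theta)=\{0\}$. For a fixed $u$, the first part of the next theorem is the test of Mijatovi\'c and Urusov \cite{miur}. We need it for all $u$ simultaneously.

\begin{theorem}\label{info}
(1) $P_\theta$-a.s., $\K=\{0\}$ in the recurrent case, and $\K=\K_\pm(\theta)$ on the event $\{X_t\to e_\pm\}$.

(2) $S_t\to\infty$ if and only if $\ell\perp\K$. In this case the minimizer $u_t=S_tI_t^+\ell$ satisfies $|u_t|^2=o(S_t)$.
\end{theorem}

\begin{proof}
(1) We use \eqref{bm}. In the recurrent case all local times tend to infinity, and $u^\top f$ does not vanish a.e. if $u\ne0$. So $\K=\{0\}$.

Now condition on $\{X_t\to e_+\}$, and put $y_+=\Phi(e_+)$. The levels $y<0$ contribute a finite amount to $I$. By (F1), the total local time at $y\in[0,y_+)$ is exponential with a mean $\Gamma(y)$ comparable to $y_+-y$. A change of variables shows that $u\in\K_+(\theta)$ if and only if $\int_0^{y_+}(u^\top f)^2\Gamma dy<\infty$. Taking expectations for a basis of $\K_+(\theta)$, we get $\K_+(\theta)\subset\K$.

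Conversely, let $y_n\uparrow y_+$. By Lemma \ref{lev}, with probability at least $1-2p\varepsilon$ there are infinitely many $n$ for which
\[
\lim_{t\uparrow\zeta}I_t[u]\ge\frac\varepsilon2\int_0^{y_n}(u^\top f)^2\Gamma dy\quad\text{for all }u .
\]
On this event $\K\subset\K_+(\theta)$, and $\varepsilon$ is arbitrary.

(2) The range of $I_t$ is nondecreasing, so it equals a fixed space $\mathcal R$ for $t$ near $\zeta$. If $u\in\K$ and $\ell^\top u=1$, then $S_t\le I_t[u]$ is bounded. Conversely, let $S_t$ be bounded. If $\ell\notin\mathcal R$, then $\ell$ is not orthogonal to $\mathcal R^\perp\subset\K$. If $\ell\in\mathcal R$, the vectors $u_t\in\mathcal R$ are bounded, and any limit point $u$ satisfies $u\in\K$, $\ell^\top u=1$.

Finally, let $S_t\to\infty$. The vectors $h_t=u_t/\sqrt{S_t}\in\mathcal R$ satisfy $I_t[h_t]=1$, so they are bounded. Any limit point $h$ belongs to $\mathcal R\cap\K$. Hence $h^\top I_th_t=\sqrt{S_t}\,h^\top\ell=0$. For $s<t$ this gives
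\[
|h^\top I_sh_t|=|h^\top(I_t-I_s)h_t|\le(I_t[h]-I_s[h])^{1/2}.
\]
Let $t\uparrow\zeta$ along the subsequence, and then $s\uparrow\zeta$. We get $\lim I_s[h]=0$, so $h=0$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{main}
Let condition $(A)$ hold, and let $\ell\in\R^p\setminus\{0\}$.

(1) For every $\lambda\in(0,1)$ there is a constant $C$, depending only on $p$ and $\lambda$, such that for all $\theta$ and all $s,z>0$
\[
P_\theta\big(\exists t<\zeta:\ 0<S_t\le s,\ \ S_t|\ell^\top(\hat\theta_t-\theta)|>z\sqrt s\big)\le Ce^{-\lambda z^2/2}.
\]

(2) For every $\theta$, $P_\theta$-a.s. on the event $\{S_t\to\infty\}$,
\begin{equation}\label{lil}
\limsup_{t\uparrow\zeta}\sqrt{\frac{S_t}{2\log\log S_t}}\ \big|\ell^\top(\hat\theta_t-\theta)\big|\le1 .
\end{equation}
For Lebesgue almost every $\theta$, equality holds $P_\theta$-a.s. on this event.

(3) If $\ell$ is orthogonal to $\K_+(\theta)$ and $\K_-(\theta)$, then $P_\theta$-a.s. $\ell^\top\hat\theta_t\to\ell^\top\theta$ as $t\uparrow\zeta$, with the rate \eqref{lil}. Otherwise there is $\theta'$ such that no estimator of $\ell^\top\theta$ is strongly consistent at both $\theta$ and $\theta'$.
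\end{theorem}

\begin{proof}
(1) Make the time change \eqref{bm}, and apply Theorem \ref{max} with $A=\delta\,\Id$ to the restriction of $f$ to a compact subinterval of $(\Phi(e_-),\Phi(e_+))$. As the subinterval increases, we obtain the inequality of that theorem for $t<\zeta$. If $S_t>0$, then by \eqref{err}, as $\delta\downarrow0$,
\[
S(\delta\,\Id+I_t)\to S_t,\qquad\ell^\top(\delta\,\Id+I_t)^{-1}M_t\to\ell^\top(\hat\theta_t-\theta).
\]
Use Fatou's lemma with a level $s'>s$, and let $s'\downarrow s$.

(2) Fix $r>1$ and $\lambda\in(1/r,1)$. Apply (1) with $s=r^k$ and $z^2=2r\log k$. The probabilities are summable in $k$. Considering the times with $r^{k-1}<S_t\le r^k$, we see that the upper limit in \eqref{lil} is at most $r$. Let $r\downarrow1$.

For the equality we use the Bayesian device of \cite{stern}. Let $\theta$ have the standard normal law. By \eqref{lik}, the posterior law at time $t$ is normal with mean $\theta_t^\circ=(\Id+I_t)^{-1}U_t$ and covariance $(\Id+I_t)^{-1}$. Put $S_t^\circ=S(\Id+I_t)$. Under the joint law, $\theta^\circ$ is an $L^2$-bounded continuous martingale in the filtration of $X$, and the bracket of $\ell^\top\theta^\circ$ is $|\ell|^2-1/S_t^\circ$. Hence $\ell^\top\theta_t^\circ=\tilde B(|\ell|^2-1/S^\circ_t)$ for a Wiener process $\tilde B$.

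On $\{S_t\to\infty\}$ the limiting posterior variance of $\ell^\top\theta$ vanishes, so $\ell^\top\theta=\tilde B(|\ell|^2)$. The law of the iterated logarithm for $\tilde B$ to the left of the fixed time $|\ell|^2$ gives equality in \eqref{lil} with $\theta_t^\circ,S_t^\circ$ in place of $\hat\theta_t,S_t$. Moreover,
\[
S_t\le S_t^\circ\le S_t+|u_t|^2,\qquad\ell^\top\hat\theta_t=\frac{u_t^\top U_t}{S_t}=\ell^\top\theta_t^\circ+\frac{u_t^\top\theta^\circ_t}{S_t}.
\]
The paths of $\theta^\circ$ are bounded. By Theorem \ref{info}(2), $S_t^\circ/S_t\to1$ and $\ell^\top(\hat\theta_t-\theta^\circ_t)=o(S_t^{-1/2})$. Fubini's theorem completes the proof of (2).

(3) The first assertion follows from (2) and Theorem \ref{info}. For the second, let, say, $u\in\K_+(\theta)$ and $\ell^\top u\ne0$, and put $\theta'=\theta+u$. The event $\{X_t\to e_+\}$ has positive probability. On it $I_t[u]$, and hence $u^\top M_t$, has a finite limit. So the densities \eqref{lik} with $h=u$ have a positive limit there, and $P_\theta$, $P_{\theta'}$ are not mutually singular on $\bigvee_n\F_{\zeta_n}$. An estimator that is strongly consistent at both points would make them singular, because $\ell^\top\theta'\ne\ell^\top\theta$.
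\end{proof}

\begin{corollary}
Applying Theorem \ref{main} to the coordinates, we see that for every $\theta$ we have $\hat\theta_t\to\theta$ $P_\theta$-a.s. on $\{\lambda_{\min}(I_t)\to\infty\}=\{\K=\{0\}\}$. Moreover, the following are equivalent: $\hat\theta_t$ is strongly consistent at all $\theta$; some estimator is strongly consistent at all $\theta$; $\K_+(\theta)=\K_-(\theta)=\{0\}$ for all $\theta$.
\end{corollary}

For $p=1$, $a_0=0$ and the state space $\R$, Theorem 3.2 of \cite{mish} says precisely that $\K_\pm(\theta)=\{0\}$. For $p=1$, equality in \eqref{lil} holds at every $\theta$, by a time change. For $p\ge2$ we do not know whether the inequality can be strict on a null set of parameters.

\section{Some examples}

In all the examples $p=2$, $a_0=0$, $x_0=0$, and the state space is $\R$.

\begin{itemize}
\item[(i)] Let $b=1$, $a(x)=(1,e^{x^2})^\top$ and $\theta=(1,0)^\top$. Then $X_t=t+W_t$, $\lambda_{\min}(I_t)\le t$ and $\log\lambda_{\max}(I_t)\sim2t^2$, so the Lai--Wei condition fails. However, $\psi_+=\frac12$ and $\K_\pm(\theta)=\{0\}$. Both coordinates of $\hat\theta_t$ are therefore strongly consistent at this $\theta$ and satisfy \eqref{lil}.

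\item[(ii)] Let $b=1$, $a(x)=(1,(1+|x|)^{-\alpha})^\top$ with $\alpha>0$, and $\theta_1>0$. Then $X_t\to+\infty$ and $\psi_+(x)\to1/(2\theta_1)$ as $x\to+\infty$. The space $\K_+(\theta)$ is trivial for $\alpha\le\frac12$, and is spanned by $(0,1)^\top$ for $\alpha>\frac12$. So the estimator of $\theta_1$ is strongly consistent at these points for every $\alpha$, although for $\alpha>\frac12$ there is no strongly consistent estimator of $\theta_2$.

\item[(iii)] Homogeneity is essential. The following is a continuous-time version of the example in \cite{lw}. Let
\[
dX_t=(\theta_1+\theta_2X_t)dt+e^{-t}dW_t,\qquad\theta=0 .
\]
The regressors $e^t$ and $e^tX_t$ span the same space as $e^t$ and $V_t=e^t(X_t-X_\infty)$. Here $V$ is a stationary Ornstein--Uhlenbeck process with variance $\frac12$, so $\int_0^tV^2ds\sim t/2$. Put $J_t=\int_0^te^sX_sdW_s-X_\infty\int_0^te^sdW_s$. It\^o's formula for $e^{2t}(X_t-x)^2$, evaluated at $x=X_\infty$, gives
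\[
2J_t=V_t^2-V_0^2-2\int_0^tV_s^2ds-t\sim-2t .
\]
The integrals $\int_0^te^sV_sds$ and $\int_0^te^sdW_s$ are $O(e^t\sqrt{\log t})$ a.s. Hence $\lambda_{\min}(I_t)\to\infty$, whereas the maximum likelihood estimator of $\theta_2=0$ equals
\[
\frac{J_t+O(\log t)}{\int_0^tV_s^2ds+O(\log t)}\longrightarrow-2\quad\text{a.s.}
\]
\end{itemize}

\end{document}
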